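\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[comma]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\begin{document}

\title{\bf Identifying the Link Function of Explainable Neural Networks through the Number of Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explainable neural network (xNN) applies a link function to the mean response and decomposes the result into ridge functions along orthogonal directions. Existing identifiability results treat either the link or the directions as known. We ask whether another link can give another, equally simple explanation of the same regression function. For a model with $k\ge3$ continuous ridge functions, none constant on an interval and at most one linear on an interval, we prove that any inequivalent link requires at least $\min\{2^{k-1},k(k+1)/2\}$ ridge functions, even if their directions are unrestricted. The bound is attained for every $k$. We also classify all the cases in which finitely many ridge functions suffice. It follows that the link is identifiable together with the projections and ridge functions, under the same conditions on quadratic terms as for a known link. For two analytic ridge functions this conclusion has exactly four families of exceptions, one of them given by Jacobi elliptic functions. Two simulation models previously used as non-additive benchmarks turn out to be exact xNNs under uniquely determined links.

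\vskip 6.5pt\noindent{\bf Keywords}: Explainable neural network, additive index model, unknown link, identifiability, ridge function.
\end{abstract}

\section{Introduction}

Interpretable models are used so that their fitted components can be read as statements about the data. Such a reading is justified only when the components are determined by the regression function. If two equally simple models give the same predictions through different features, no amount of data can decide between their explanations. This difficulty has received renewed attention for additive models \citep{zhang2025}.

The additive index model (AIM), or projection pursuit regression \citep{friedman1981}, represents the regression function $m(x)=\E(y|x)$ of the features $x\in\R^p$ by
\begin{equation}\label{AIM}
g(m(x))=h_1(w_1^Tx)+\dots+h_k(w_k^Tx).
\end{equation}
Here $g$ is the link function, $W=[w_1,\dots,w_k]$ holds the projection indexes, and the intercept is absorbed into the ridge functions $h_j$. \citet{vaughan2018} modeled each $h_j$ by a subnetwork. \citet{yang2019} added sparsity, smoothness and the constraint $W^TW=I_k$, and derived identifiability conditions for the resulting explainable neural network. We use the name xNN for (\ref{AIM}) with $W^TW=I_k$.

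Earlier work on identifiability falls into two groups. In the first, the link is known and the directions are unknown \citep{lin2007,yuan2011,chen2016,yang2019}; see also \citet{ba2024} for additive decompositions after a rotation. In the second, the link is unknown and the directions are the coordinate axes \citep{debreu1960,horowitz2001,horowitz2007}. Neural estimators for the second setting have also been proposed \citep{yuan2024}. We know of no identifiability theorem for (\ref{AIM}) with both unknown.

The two groups of results cannot simply be combined, because a change of link may rotate the directions. The function $m(x)=\cosh x_1\cosh x_2$ satisfies
\begin{equation}\label{cosh}
\log m=\log\cosh x_1+\log\cosh x_2,\qquad
m=\tfrac12\cosh(x_1+x_2)+\tfrac12\cosh(x_1-x_2).
\end{equation}
Each formula is an xNN with two subnetworks that meets the conditions of \citet{yang2019}. The first attributes the response to the two original features, and the second to their sum and difference. How often does this happen, and how many subnetworks does a wrong link cost when it does not?

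In this paper, we answer both questions. First, for $k\ge3$ we find all the models and links for which a second finite representation exists. Second, we show that such a representation has at least
\begin{equation}\label{Nk}
N_k=\min\Big\{2^{k-1},\ \frac{k(k+1)}2\Big\}
\end{equation}
terms, and that this number is attained. Since $N_k>k$, the link is identifiable. These results assume no differentiability, and they hold for every projection matrix of full column rank. Third, for xNNs with two analytic ridge functions we list all the ambiguities of the kind (\ref{cosh}).

Two lines of mathematical work are close to ours. \citet{diaconis1984} characterized sums of ridge functions by the differential operators that annihilate them, and deduced that $e^{x_1x_2}$ is not a finite sum of ridge functions. We use these operators throughout, along with the classical device of smoothing a functional equation by integration \citep{aczel1966}. In the plane, the elliptic solutions associated with the four directions of (\ref{cosh}) are known from web geometry \citep{pirio2005} and, in complex form, from functional separation of variables for the Laplace equation \citep{miller1993}. We claim no novelty for that family. Our contribution for $k=2$ is the complete list over all angles between the two frames.

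Section~\ref{Model} states the results and discusses their assumptions. Section~\ref{Examples} applies them to the settings studied by \citet{yang2019}, and Section~\ref{Conclusion} gives some open questions. The proofs are in the Appendix.

\section{Explainable Neural Networks with Unknown Link}\label{Model}

Let (\ref{AIM}) hold on a nonempty open convex set $\Omega\subset\R^p$, and write $u(x)$ for its right-hand side. Links are continuous and strictly monotone, and each $h_j$ is continuous on $\{w_j^Tx:x\in\Omega\}$. Intervals have positive length, and a linear function may have a constant term. We use two conditions.
\begin{itemize}
\item[] (C1) The matrix $W$ has full column rank;
\item[] (C2) No ridge function is constant on an interval, and at most one of them is linear on some interval.
\end{itemize}
Every xNN satisfies (C1). Subnetworks with hyperbolic tangent activations are analytic. For these, (C2) says only that no subnetwork is constant and at most one is linear.

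Given a second link $\tilde g$, put $\phi=\tilde g\circ g^{-1}$ on the interval $u(\Omega)$, so that $\tilde g(m)=\phi(u)$. The links are \emph{equivalent} if $\phi$ is linear. The \emph{width} of $\phi(u)$ is the least $N$ such that
\begin{equation}\label{second}
\phi(u(x))=\sum_{l=1}^Nq_l(v_l^Tx),\qquad x\in\Omega,
\end{equation}
for some continuous functions $q_l$ and vectors $v_l$. It is infinite if there is no such $N$. The vectors $v_l$ are unrestricted, and $N$ may exceed $p$.

\subsection{Cost of a Wrong Link}

Consider three \emph{elementary classes} of real univariate functions: polynomials, finite sums of exponentials $ce^{\mu z}$, and finite sums of cosines $c\cos(\mu z+\theta)$, all with real parameters. Each class is closed under sums and products, and two different classes share only the constants.

\begin{theorem}\label{Finite}
Let $k\ge3$, let (C1) and (C2) hold, and let $\phi$ be continuous and not linear. Then $\phi(u)$ has finite width if and only if one of the following holds:
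\begin{itemize}
\item[] (D1) $\phi$ is a polynomial, and $h_1,\dots,h_k$ belong to the same elementary class;
\item[] (D2) $\phi(t)=ct+R(e^{\lambda t})$ for a nonconstant real polynomial $R$ and real numbers $c$ and $\lambda\ne0$, and $e^{\lambda h_1},\dots,e^{\lambda h_k}$ belong to the same elementary class.
\end{itemize}
\end{theorem}

Outside these two families, no finite number of subnetworks can compensate exactly for a wrong link. Inside them, the smallest possible number is as follows.

\begin{theorem}\label{Cost}
Under the assumptions of Theorem~\ref{Finite}, the width of $\phi(u)$ is at least $N_k$. For every $k\ge3$, equality holds for some analytic xNN on $\R^k$ and some strictly increasing $\phi$.
\end{theorem}

The equality cases come from the two identities
\begin{equation}\label{sharp}
\begin{gathered}
\exp\Big(\sum_{j=1}^k\log\cosh x_j\Big)=2^{1-k}\sum_{\pm}\cosh(x_1\pm x_2\pm\dots\pm x_k),\\
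\Big(\sum_{j=1}^ke^{x_j}\Big)^2=\sum_{j}e^{2x_j}+2\sum_{i<j}e^{x_i+x_j}.
\end{gathered}
\end{equation}
They correspond to using the identity link in place of the logarithm and the square root, respectively. As Table~\ref{TabN} shows, the first is optimal for $k\le4$ and the second for $k\ge5$.

\begin{table}[h]
\centering
\caption{The least number of subnetworks under a wrong link.}\label{TabN}
\medskip
\begin{tabular}{c|cccccccc}
\hline
$k$&3&4&5&6&7&8&9&10\\ \hline
$N_k$&4&8&15&21&28&36&45&55\\ \hline
\end{tabular}
\end{table}

A quadratic cost also appears for approximate fits, when the error is measured by second derivatives as in a roughness penalty.

\begin{proposition}\label{Approx}
Let $W^TW=I_k$, and let $x$ be random with independent projections $z_j=w_j^Tx$. Suppose that $\phi$ and the $h_j$ are $C^2$, that $|\phi''|\ge c\ge0$, and that $s^2\le\operatorname{Var}h_j'(z_j)<\infty$ for all $j$. Then every sum $G$ of $N$ ridge functions of class $C^2$ satisfies
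\[
\E\big\|\nabla^2\big(\phi(u)-G\big)\big\|_F^2\ \ge\ c^2s^4\,\big(k(k-1)-2N\big).
\]
\end{proposition}

\subsection{Identifiability Conditions}

Some changes of representation are trivial. We may reorder the terms, reverse the sign of an index, move constants between ridge functions, or apply the same invertible linear function to both sides of (\ref{AIM}). Identifiability is understood up to these changes, and constant ridge functions are discarded. For a known link, the following result is available.

\begin{lemma}\label{Known}
(Theorem 1 of \citet{yang2019}, building on \citet{yuan2011}). An xNN with a known link is identifiable provided that:
\begin{itemize}
\item[] (B1) No two ridge functions are linear;
\item[] (B2) No two ridge functions are quadratic with the same leading coefficient.
\end{itemize}
\end{lemma}

With at least three subnetworks, the link need not be known.

\begin{theorem}\label{Ident}
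Let $k\ge3$ and let (C1) and (C2) hold. Suppose that $m$ has a second representation of the form (\ref{AIM}), with link $\tilde g$, that satisfies (C1) and (B1). Then it has $k$ terms, and $\tilde g$ is equivalent to $g$. If both representations are xNNs and the first satisfies (B2), they differ only by trivial changes.
\end{theorem}

For analytic subnetworks, (C2) is the same as (B1). Theorem~\ref{Ident} then has the conditions of Lemma~\ref{Known}, with knowledge of the link replaced by $k\ge3$. Its first assertion does not use orthogonality, so it also reduces the identifiability of a general AIM to the known-link problem of \citet{yuan2011}.

Example (\ref{cosh}) shows that $k\ge3$ is needed. The next theorem gives the exceptions for $k=2$.

\begin{theorem}\label{Two}
Let (\ref{AIM}) be an xNN with two analytic ridge functions that satisfy (B1) and (B2). Suppose that $m$ has a second xNN representation, with analytic ridge functions satisfying (B1), whose link is not equivalent to $g$. Then, up to order and additive constants, one of the following holds:
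\begin{itemize}
\item[] (E1) $h_1(z)=a\log|z-c_1|$ and $h_2(z)=-a\log|z-c_2|$, with $a\neq0$;
\item[] (E2) $h_1(z)=c_1e^{\mu_1z}$ and $h_2(z)=c_2e^{\mu_2z}$, with all parameters nonzero;
\item[] (E3) $h_1(z)=(a/\nu)\log(c_1e^{\nu rz}+c_2e^{-\nu z/r})$ and $h_2(z)=az$, with all parameters nonzero;
\item[] (E4) Neither ridge function is linear, and both solve one equation
\[
(h'')^2=c_2(h')^4+c_1(h')^2+c_0 .
\]
\end{itemize}
Unless the two pairs of projection axes are at an angle of $45^\circ$, one of (E1)--(E3) holds. Conversely, in each of the four cases, such a second representation exists near every point of a dense open subset of $\Omega$.
\end{theorem}

In (E1), the response depends only on a polar angle, and every orthogonal frame of the plane gives a local representation under a suitable link. Cases (E2) and (E3) are the two sides of a log-sum-exp identity. In (E4), the derivatives $h_j'$ solve the differential equation of the Jacobi elliptic functions or a degenerate form of it. For instance, take a modulus $0<\kappa<1$ and $m=\kappa\sn x_1\sn x_2$ on a square where both factors are positive. Then $\log m$ is additive in $x_1$ and $x_2$, while the addition formulas give
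\[
\log\frac{1+m}{1-m}=\ell(x_1-x_2)-\ell(x_1+x_2),\qquad \ell=\log(\dn+\kappa\cn).
\]
Example (\ref{cosh}) and the product $x_1x_2$ are degenerate members of (E4).

\subsection{Special Cases}

Three cases outside our assumptions show the role of each of them.
\begin{enumerate}
\item If $k=1$, any change of link is absorbed by the ridge function, so the link is never identifiable.

\item If piecewise linear ridge functions are allowed, Theorem~\ref{Cost} fails. On $(-1,1)^k$ take $h_j(z)=z+z_+$ and $W=I_k$, and let $\phi(t)=t+(t-2k+1)_+$. Then $\phi(u)=u+(2\sum_jx_j-2k+1)_+$ has width at most $k+1$. Thus (C2) cannot be weakened to (B1) in that theorem.

\item If (C1) is dropped, Theorem~\ref{Ident} fails. On $x_1<x_2<x_3<x_4$, consider the cross-ratio
\[
m=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)},\qquad
\frac m{1-m}=\frac{(x_2-x_1)(x_4-x_3)}{(x_4-x_1)(x_3-x_2)}.
\]
The log and logit links each give four nonlinear ridge functions, with different sets of indexes of rank three.
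\end{enumerate}

\section{Examples}\label{Examples}

\subsection{Simulation Scenarios}

Scenarios 3 and 4 of \citet{yang2019} serve there as non-additive test cases. Their regression functions are
\[
m_3=e^{2\tanh(x_1x_2+2x_3x_4)},\qquad m_4=3\pi^{x_1x_2}\sqrt{2(x_3+1)}.
\]
With $z_{1,2}=(x_1\pm x_2)/\sqrt2$ and $z_{3,4}=(x_3\pm x_4)/\sqrt2$, we have
\begin{gather*}
\operatorname{artanh}\big(\tfrac12\log m_3\big)=\tfrac12z_1^2-\tfrac12z_2^2+z_3^2-z_4^2,\\
\log m_4=\tfrac12(\log\pi)z_1^2-\tfrac12(\log\pi)z_2^2+\tfrac12\log\big(18(x_3+1)\big).
\end{gather*}
Both are exact xNNs that satisfy (C2) and (B2). By Theorem~\ref{Ident}, they are the only xNN representations satisfying (B1), under any link.

Under the identity link, both functions have infinite width. For $m_3$, the function $\phi(t)=e^{2\tanh t}$ is of neither form in Theorem~\ref{Finite}. For $m_4$ we have $\phi(t)=e^t$, but $e^{\lambda z^2}$ lies in no elementary class when $\lambda\neq0$. Hence a change of link makes these scenarios exactly additive, while no finite number of additional subnetworks does.

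\subsection{Binary Responses}

Suppose that a success probability, such as that of a loan approval, follows (\ref{AIM}) with the logit link, with $k\ge3$, (C1) and (C2). If $\tilde g$ is the identity, log, probit or complementary log-log link, then $\phi$ is analytic on $\R$, is not linear, and grows at most linearly in both directions. Every nonlinear $\phi$ in (D1) or (D2) grows faster than linearly in some direction. The model therefore has infinite width under each of these four links, whatever its ridge functions are.

\subsection{Summary of Results}

The findings can be viewed from two sides.
\begin{enumerate}[a)]
\item For model size, a regression function with $k\ge3$ components under (C1) and (C2) has a unique most economical link, up to equivalence. Every other link needs at least $N_k$ subnetworks.
\item For interpretation, an analytic xNN satisfying (B1) and (B2) determines its link when $k\ge3$. When $k=2$, it does so outside the families (E1)--(E4).
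\end{enumerate}

\section{Conclusion}\label{Conclusion}

We have determined when the link of an explainable neural network can be recovered from the regression function, and the exact minimum cost of using another link. For three or more subnetworks satisfying (C2), the link can be treated as one more unknown function without any loss of identifiability.

Several questions remain. First, our results concern the population regression function, and the rates for estimating the link and directions jointly are open. Second, Theorem~\ref{Two} assumes analytic ridge functions, and we do not know whether continuity with (C2) is enough. Third, the cross-ratio example suggests that linearly dependent indexes admit further exceptional families, which it would be interesting to classify.

\section*{Appendix}

A \emph{form} is a real homogeneous polynomial. If $Q$ is a form of degree $d\ge1$, then $Q(\partial)\,q(v^Tx)=Q(v)\,q^{(d)}(v^Tx)$ in the sense of distributions. Hence
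\begin{equation}\label{kill}
Q(v_1)=\dots=Q(v_N)=0\quad\Longrightarrow\quad Q(\partial)\sum_lq_l(v_l^Tx)=0.
\end{equation}
An \emph{exponential polynomial} is a finite sum $\sum_\mu p_\mu(z)e^{\mu z}$ with distinct complex frequencies $\mu$ and nonzero polynomials $p_\mu$. These are the solutions of nontrivial homogeneous linear differential equations with constant coefficients. An \emph{exponential sum} is one in which every $p_\mu$ is constant. We use two published results.
\begin{itemize}
\item If a quotient of two exponential sums is entire, it is an exponential sum \citep{ritt1929}.
\item If $1\le a_1\le\dots\le a_k$ and $D=\sum_ja_j$, then writing $z_1^{a_1}\cdots z_k^{a_k}$ as a linear combination of $D$th powers of complex linear forms requires $\prod_{j\ge2}(a_j+1)$ terms \citep{carlini2012}. This number is at least $2^{k-1}$.
\end{itemize}

\subsection*{Proof of Theorem~\ref{Finite}}

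We begin with products of two univariate functions.

\begin{lemma}\label{Product}
Let $P$ be a product of pairwise nonproportional real linear forms in two variables. Let $a$ and $b$ be nonconstant smooth complex functions on open intervals, with $P(\partial_s,\partial_t)[a(s)b(t)]=0$. Then either both are polynomials, or both are exponential sums whose frequencies all lie on one real line through $0\in\C$. If $a$ and $b$ are real, they belong to the same elementary class.
\end{lemma}

\noindent\emph{Proof.} Write $P=\sum_rp_r\partial_s^{n-r}\partial_t^r$. As $\partial_t^2$ does not divide $P$, we have $p_r\ne0$ for some $r\in\{0,1\}$. Fixing $t$ with $b^{(r)}(t)\ne0$ gives a nontrivial differential equation with constant coefficients for $a$. The same applies to $b$. Thus $a=\sum a_\mu(s)e^{\mu s}$ and $b=\sum b_\nu(t)e^{\nu t}$ are exponential polynomials, and $P$ annihilates each term $a_\mu b_\nu e^{\mu s+\nu t}$ separately.

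A linear factor $\ell$ of $P$ acts on the polynomial coefficient as $\ell(\partial)+\ell(\mu,\nu)$, which is injective unless $\ell(\mu,\nu)=0$. For $(\mu,\nu)\ne(0,0)$, at most one factor vanishes at $(\mu,\nu)$. So exactly one does, and it annihilates $a_\mu b_\nu$. Therefore $\mu$ and $\nu$ are linearly dependent over $\R$, and
\[
\nu a_\mu'(s)b_\nu(t)=\mu a_\mu(s)b_\nu'(t).
\]
Comparing degrees in $s$ gives $\mu b_\nu'=0$, and then $\nu a_\mu'=0$.

If $a$ has a nonzero frequency, all the $b_\nu$ are therefore constant. Then $b$, being nonconstant, has a nonzero frequency, and all the $a_\mu$ are constant. The same holds with $a$ and $b$ exchanged, which proves the first assertion. For real functions the line of frequencies is invariant under conjugation, so it is the real or the imaginary axis. \hfill$\square$

\medskip
Sufficiency in Theorem~\ref{Finite} follows by expanding. Under (D1), $\phi(u)$ is a polynomial in $x$, or a finite sum of terms $ce^{\nu^Tx}$, or a finite sum of terms $c\cos(\nu^Tx+\theta)$. Each has finite width, since powers of linear forms span the polynomials. Under (D2) the same applies to $R(\prod_je^{\lambda h_j})$, and $cu$ adds at most $k$ terms.

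For necessity, assume (\ref{second}). Fix $x^0\in\Omega$ and restrict to the points $x=x^0+W(W^TW)^{-1}(z-W^Tx^0)$, with $z$ in a small open box $I_1\times\dots\times I_k$ around $W^Tx^0$. After renaming $q_l$ and $v_l$, we have
\begin{equation}\label{box}
F(z):=\phi\Big(\sum_jh_j(z_j)\Big)=\sum_{l=1}^Nq_l(v_l^Tz),\qquad v_l\in\R^k .
\end{equation}
By (C2), each $J_j=h_j(I_j)$ is an interval. Since $k\ge3$, so is $K=J_3+\dots+J_k$.

\medskip
\noindent\textbf{a) Smoothness of the ridge functions}

We claim that $h_1$ is $C^\infty$ near $a\in I_1$ whenever $\phi$ is not linear on $h_1(a)+J_2+K$. The same claim holds for every other index by symmetry.

Let $\rho$ be smooth with compact support in the interior of $K$, and put $\psi(t)=\int\phi(t+c)\rho(c)\,dc$. This function is smooth on a neighborhood of $J_1+J_2$. Choose a compact segment in $I_3\times\dots\times I_k$ along which $\sum_{j\ge3}h_j$ passes from below to above the support of $\rho$. The first point of the segment at which this sum equals $c$ depends monotonically, hence measurably, on $c$. Substitute this point in (\ref{box}) and integrate against $\rho$. We obtain
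\begin{equation}\label{plane}
\psi\big(h_1(z_1)+h_2(z_2)\big)=\sum_l\bar q_l(v_{l1}z_1+v_{l2}z_2)
\end{equation}
with continuous functions $\bar q_l$.

Now integrate (\ref{plane}) against $\chi(z_2)$, where $\chi\in C_c^\infty(I_2)$ and $\int\chi=0$. The terms with $v_{l2}=0$ vanish. The other terms become smooth in $z_1$, by a change of variable. Thus $\Psi\circ h_1$ is smooth, where
\[
\Psi(s)=\int\psi\big(s+h_2(z_2)\big)\chi(z_2)\,dz_2
\]
is smooth near $J_1$. If $\Psi'(h_1(a))\ne0$ for some $\rho$ and $\chi$, the claim follows from the inverse function theorem and the continuity of $h_1$.

Otherwise $\psi'(h_1(a)+h_2(z_2))$ is constant in $z_2$ for every $\rho$, so $\psi$ is linear on $h_1(a)+J_2$. Let $\rho$ tend to a point mass. Then $\phi$ is linear on $h_1(a)+J_2+c$ for every interior point $c$ of $K$. These intervals overlap for nearby $c$, so $\phi$ is linear on $h_1(a)+J_2+K$. This proves the claim.

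\medskip
\noindent\textbf{b) A differential equation for the link}

Let $t_0$ be an interior point of $J_1+J_2+K$. We show that $\phi$ is an exponential polynomial near $t_0$, and may assume that it is linear on no neighborhood of $t_0$. Write $t_0=h_1(a_1)+h_2(a_2)+c_0$, with the three summands interior to $J_1$, $J_2$ and $K$. By a), $h_1$ and $h_2$ are smooth near $a_1$ and $a_2$.

Let $P$ be a nonzero binary form, of degree $n\geq1$, that vanishes at every $(v_{l1},v_{l2})$. The function $P(h_1'(z_1),h_2'(z_2))$ cannot vanish on an open set. If it did, then on a smaller box where $h_1'h_2'\ne0$ the ratio $h_1'/h_2'$ would take finitely many values. It would be constant, and both functions would be linear there, contrary to (C2). We can therefore choose $(b_1,b_2)$ with $P(h_1'(b_1),h_2'(b_2))\ne0$, so close to $(a_1,a_2)$ that $c_1=t_0-h_1(b_1)-h_2(b_2)$ is interior to $K$.

Let $\phi_\epsilon$ be a mollification of $\phi$. For small $\epsilon$ and all $c$ in a fixed neighborhood of $c_1$, (\ref{kill}) and (\ref{plane}) give $P(\partial)\,\phi_\epsilon(h_1+h_2+c)=0$. Evaluating at $(b_1,b_2)$ by the chain rule yields
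\[
\sum_{r=1}^n\alpha_r\phi_\epsilon^{(r)}(t)=0\quad\text{for $t$ near $t_0$},\qquad \alpha_n=P(h_1'(b_1),h_2'(b_2))\ne0 .
\]
The coefficients depend on neither $t$ nor $\epsilon$. The solution space has finite dimension, so it contains the limit $\phi$.

By analytic continuation and continuity, $\phi$ is a single exponential polynomial on $J_1+J_2+K$. This interval contains the values of $u$ near $x^0$. As $u$ is constant on no open set, the exponential polynomial is locally independent of $x^0$. Since $\Omega$ is connected,
\[
\phi(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}\qquad\text{on }u(\Omega).
\]
In particular $\phi$ is linear on no interval, and a) shows that all the $h_j$ are smooth.

\medskip
\noindent\textbf{c) Classification}

The complex span $\mathcal T$ of the translates $\phi(\cdot+c)$, with $c$ in any interval, has the basis $t^re^{\lambda t}$, $0\le r\le\deg p_\lambda$. Fix $i\ne j$. Let $P$ be a product of pairwise nonproportional real linear forms, including both coordinates, that vanishes at every $(v_{li},v_{lj})$. Freezing the other variables in (\ref{box}) and taking linear combinations gives
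\begin{equation}\label{span}
P(\partial_i,\partial_j)\,\psi\big(h_i(z_i)+h_j(z_j)\big)=0\qquad\text{for all }\psi\in\mathcal T.
\end{equation}

If $t^2\in\mathcal T$, then $P$ annihilates $h_ih_j$, because it annihilates $h_i^2+h_j^2$. By Lemma~\ref{Product}, all the $h_j$ lie in one elementary class. When $\phi$ is a polynomial, this proves (D1) on the box.

Suppose now that $\phi$ has a frequency $\lambda\ne0$. By (\ref{span}) and Lemma~\ref{Product}, each $f_{j\lambda}=e^{\lambda h_j}$ is a polynomial or an exponential sum. Let $h_i$ be nonlinear. Then $f_{i\lambda}$ has a complex zero, since otherwise Hadamard's factorization theorem would give $f_{i\lambda}=e^{\alpha z+\beta}$. Consequently
\begin{equation}\label{pole}
h_i'=\frac{f_{i\lambda}'}{\lambda f_{i\lambda}}\ \text{ is meromorphic on $\C$ and has a simple pole.}
\end{equation}
The derivative of a meromorphic function has no simple pole, so $h_i$ has no meromorphic extension to $\C$. This excludes $t^2\in\mathcal T$.

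It also excludes $te^{\lambda t}\in\mathcal T$. Otherwise $P$ would annihilate $(h_if_{i\lambda})f_{j\lambda}+f_{i\lambda}(h_jf_{j\lambda})$. Apply a nonzero constant-coefficient operator $D$ in the variable $z_i$ with $Df_{i\lambda}=0$. Then $P$ annihilates $D(h_if_{i\lambda})\,f_{j\lambda}$. The first factor is constant or, by Lemma~\ref{Product}, an exponential polynomial. In either case $h_if_{i\lambda}$ is an exponential polynomial, and $h_i$ is meromorphic, a contradiction.

Thus $\phi$ is a linear function plus an exponential sum. Let $\gamma\neq0$ be the residue at a pole in (\ref{pole}). For every nonzero frequency $\lambda$ of $\phi$, the number $\lambda\gamma$ is the order of $f_{i\lambda}$ at that point, hence a positive integer. As $\bar\lambda$ is also a frequency, $\bar\lambda/\lambda>0$, and $\lambda$ is real. The nonzero frequencies are therefore $r\lambda_0$, where $\lambda_0$ is real and $r$ runs over a finite set $S$ of positive integers with greatest common divisor one. This gives $\phi(t)=ct+R(e^{\lambda_0t})$.

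Put $f_j=e^{\lambda_0h_j}$. For each $r\in S$, Lemma~\ref{Product} places all the $f_j^r$ in one elementary class. The class does not depend on $r$, because $(f_j^r)^{r'}=(f_j^{r'})^r$ is nonconstant. Since $\gcd S=1$, each $f_j$ is a quotient of two members of this class. It has no poles, because $f_j^r$ is entire. So $f_j$ is a polynomial in the polynomial case, and an exponential sum in the other two cases by Ritt's theorem. The convex hull of the frequencies of $f_j^r$ is $r$ times that of $f_j$, so $f_j$ lies in the same class as $f_j^r$. This proves (D2) on the box.

As $x^0$ was arbitrary, every $h_j$ is analytic on its whole interval, and the formulas extend to $\Omega$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{Cost}}

In view of (\ref{sharp}), it is enough to prove $N\ge N_k$ in (\ref{box}). Theorem~\ref{Finite} leaves the cases (D1) and (D2). Put $G=F$ in the first, and $G=R(f_1\cdots f_k)$ with $f_j=e^{\lambda h_j}$ in the second. In both cases,
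\begin{equation}\label{killG}
Q(\partial)G=0\quad\text{for every form $Q$ of degree $d\ge2$ that vanishes at all the $v_l$.}
\end{equation}
For (D1) this is (\ref{kill}). For (D2), (\ref{kill}) gives $Q(\partial)G=-c\sum_jQ(e_j)h_j^{(d)}(z_j)$, where $e_j$ are the coordinate vectors. The left side is entire, so (\ref{pole}) forces $cQ(e_j)=0$ for every nonlinear $h_j$. A linear $h_j$ has $h_j^{(d)}=0$. This proves (\ref{killG}).

In the exponential and trigonometric classes, $G=\sum_\nu c_\nu e^{\zeta\nu^Tz}$ with distinct $\nu\in\R^k$ and $c_\nu\ne0$, where $\zeta=1$ or $\zeta=\sqrt{-1}$. In this proof we call the real vectors $\nu$ the frequencies. Each nonzero frequency is parallel to some nonzero $v_l$. Otherwise a product of linear forms would vanish at all the $v_l$ but not at $\nu$, contrary to (\ref{killG}). In these classes it therefore suffices to count the lines spanned by frequencies.

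\medskip
\noindent\textbf{a) Case (D1), exponential or trigonometric class}

Let $n=\deg\phi\ge2$, and let $a_j\ne0$ be a frequency of $h_j$ of largest absolute value, with coefficient $b_j$. The functional $\Lambda(\nu)=\sum_j\nu_j/a_j$ is at most one on the frequencies of $u$, with equality exactly at the $a_je_j$. The terms of $G$ with $\Lambda=n$ thus form a nonzero multiple of $(\sum_jb_je^{\zeta a_jz_j})^n$. They have $\binom{k+n-1}{n}\ge k(k+1)/2$ distinct frequencies. These lie on the hyperplane $\Lambda=n$, so they span distinct lines.

\medskip
\noindent\textbf{b) Case (D1), polynomial class}

Suppose that $N<k(k+1)/2$. Then a nonzero quadratic form $Q$ vanishes at all the $v_l$. Let $c_jz_j^{d_j}$ be the leading term of $h_j$, and put $U=\sum_jc_jz_j^{d_j}$. Give $z_j$ the weight $1/d_j$. The part of $G$ of highest weight is a nonzero multiple of $U^n$, where $n=\deg\phi\geq2$. Let $\sum a_{ij}\partial_i\partial_j\neq0$, with $a_{ij}=a_{ji}$, consist of the terms of $Q(\partial)$ that lower the weight least. By (\ref{killG}) it annihilates $U^n$. With subscripts on $U$ denoting derivatives, this means
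\begin{equation}\label{lead}
(n-1)\sum_{i,j}a_{ij}U_iU_j+U\sum_ja_{jj}U_{jj}=0 .
\end{equation}
For $i\ne j$, applying $\partial_i\partial_j$ gives
\[
2(n-1)a_{ij}U_{ii}U_{jj}+a_{jj}U_iU_{jjj}+a_{ii}U_{iii}U_j=0 .
\]
The nonzero terms are multiples of distinct monomials, so each term vanishes. Hence $a_{jj}=0$ if $d_j\ge3$, and $a_{ij}=0$ if $i\neq j$ and $d_i,d_j\ge2$.

It follows that $\tau=\sum_ja_{jj}U_{jj}=\sum_{d_j=2}2a_{jj}c_j$ is constant. For $d_j=2$, the coefficient of $z_j^2$ in (\ref{lead}) gives $4(n-1)a_{jj}c_j+\tau=0$. Summing over the $r\ge0$ indices with $d_j=2$ gives $(2n-2+r)\tau=0$. So $\tau=0$, and these $a_{jj}$ vanish too.

By (C2), at most one index $o$ has $d_o=1$. If it exists, (\ref{lead}) has been reduced to $a_{oo}c_o+2\sum_{j\ne o}a_{oj}U_j=0$. The $U_j$ here are nonconstant monomials in different variables, so these coefficients also vanish. All the $a_{ij}$ are now zero, a contradiction.

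\medskip
\noindent\textbf{c) Case (D2), exponential or trigonometric class}

Let $a_j\le b_j$ be the extreme frequencies of $f_j$, and put $\mathcal K=\prod_j[a_j,b_j]$. For $r\ge1$, the frequencies of $(f_1\cdots f_k)^r$ lie in $r\mathcal K$ and include all its vertices.

Let $\nu\ne0$ be a vertex of $\mathcal K$. Since it is an extreme point, either $t\nu\notin\mathcal K$ for all $t>1$, or $t\nu\notin\mathcal K$ for all $t<1$. Let $r$ be the largest exponent occurring in $R$ in the first case, and the least positive one in the second. No other power in $R$ contributes to $r\nu$, so $r\nu$ is a frequency of $G$.

If $a_j<b_j$ for all $j$, there are at least $2^k-1$ nonzero vertices. A line contains at most two vertices, so they span at least $2^{k-1}$ lines. If $a_j=b_j$ for some $j$, then $h_j$ is linear. By (C2), this index is unique and $a_j\ne0$. The $2^{k-1}$ vertices then lie on the hyperplane $\nu_j=a_j$ and span distinct lines. In both cases $N\ge2^{k-1}$.

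\medskip
\noindent\textbf{d) Case (D2), polynomial class}

The part of $G$ of top degree $D$ is a multiple of a monomial $M$ in which every variable occurs. By (\ref{killG}), $Q(\partial)M=0$ for each form $Q$ of degree $D$ that vanishes at the $v_l$. The pairing $(Q,M)\mapsto Q(\partial)M$ on forms of degree $D$ is nondegenerate, and $Q(\partial)(v^Tz)^D=D!\,Q(v)$. Hence $M$ is a linear combination of the $(v_l^Tz)^D$. The theorem of \citet{carlini2012} gives $N\ge2^{k-1}$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{Approx}}

Let $v_1,\dots,v_N$ be the indexes of $G$. The symmetric matrices $Q=\sum_{i\ne j}Q_{ij}w_iw_j^T$ with $v_l^TQv_l=0$ for all $l$ form a space of dimension at least $k(k-1)/2-N$. For such a matrix,
\[
\big\langle Q,\nabla^2(\phi(u)-G)\big\rangle=2\phi''(u)\sum_{i<j}Q_{ij}h_i'(z_i)h_j'(z_j).
\]
By independence, the products $(h_i'-\E h_i')(h_j'-\E h_j')$ are orthogonal to one another and to the remaining terms of this sum. If $\|Q\|_F=1$, the second moment of the display is therefore at least $4c^2s^4\sum_{i<j}Q_{ij}^2=2c^2s^4$. Sum over an orthonormal basis of the space and apply Bessel's inequality. \hfill$\square$

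\subsection*{Proof of Theorem~\ref{Ident}}

Consider any representation that satisfies (C1) and (B1), with any number of terms. The function $m$ is constant along a direction $\xi$ if and only if $\sum_j(w_j^T\xi)h_j'(w_j^Tx)=0$ as a distribution. Differentiating along vectors dual to the $w_j$ gives $(w_j^T\xi)h_j''=0$. So $w_j^T\xi=0$ for every nonlinear term, and then also for the linear term if there is one. Thus $m$ determines the column space of $W$, and hence the number of terms.

The second representation therefore has $k$ terms. Since $k<N_k$ for $k\geq3$, Theorem~\ref{Cost} shows that the links are equivalent, and we may take them to be equal.

The last assertion is now that of Lemma~\ref{Known}, which we verify under the present assumptions. The distributional Hessian of $u$ is $\sum_j\Lambda_jw_jw_j^T$, where $\Lambda_j=h_j''(w_j^Tx)$. If $\Lambda_i=\Lambda_j$ with $i\ne j$, both are constant, which (B1) and (B2) exclude. Consider the matrices obtained by pairing the Hessian with test functions. Their common eigenvectors whose eigenvalues are not all zero are exactly the nonzero multiples of the nonlinear indexes $w_j$. Each nonlinear index of the second xNN is such an eigenvector. In both models the nonlinear indexes span the sum of the ranges of these matrices, so they agree up to sign and order. The common column space then determines the linear index, if any. Finally, $h_j'(w_j^Tx)=w_j^T\nabla u$ determines $h_j$ up to a constant. \hfill$\square$

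\subsection*{Proof of Theorem~\ref{Two}}

By the first paragraph of the preceding proof, the second model has two indexes in the same plane. Let its axes be rotated by $\theta$ from those of $z_1=w_1^Tx$ and $z_2=w_2^Tx$. Put $A=h_1'(z_1)$, $B=h_2'(z_2)$ and $F=\phi(u)$. We work on a small box where $AB\ne0$. There $\phi$ is analytic, by the inverse function theorem, and we may assume that $\phi'\ne0$. Formulas for the ridge functions found on this box extend by analyticity.

If $\sin2\theta=0$, then $0=\partial_1\partial_2F=\phi''AB$. So $F$ is a linear function of $u$ on the box, hence on $\Omega$, and the links are equivalent. Thus $\sin2\theta\ne0$. With $b=-\cot2\theta$, additivity in the rotated frame is the equation $(\partial_1^2+2b\,\partial_1\partial_2-\partial_2^2)F=0$, that is,
\begin{equation}\label{wave}
\phi''M+\phi'(A'-B')=0,\qquad M=A^2+2bAB-B^2=(A-r_1B)(A-r_2B).
\end{equation}
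Here $r_1,r_2$ are real, $r_1r_2=-1$ and $r_1+r_2=-2b$. By (B1), $A/B$ is not constant, so we may assume that $M\ne0$.

Equation (\ref{wave}) has a local solution with $\phi'\ne0$ if and only if $\omega=(A'-B')/M$ is a function of $u$. This is the condition $(B\partial_1-A\partial_2)\omega=0$, or
\begin{equation}\label{compat}
M\,(BA''+AB'')=2(A'-B')\big[AB(A'+B')+b(B^2A'-A^2B')\big].
\end{equation}

\noindent\textbf{a) One linear ridge function}

Let $h_2(z)=az$. Then $\omega$ depends only on $z_1$ and is a function of $h_1(z_1)+az_2$, so it is constant. It is nonzero by (B1). Up to a linear change, $F=e^{\nu u/a}=f(z_1)e^{\nu z_2}$ with $\nu\ne0$. The equation for $F$ becomes $(\partial_1-r_1\nu)(\partial_1-r_2\nu)f=0$. Both exponentials occur in $f$, since $h_1$ is not linear. This is (E3).

From now on neither ridge function is linear, and we shrink the box so that $A'B'\ne0$.

\medskip
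\noindent\textbf{b) An angle of $45^\circ$}

Here $b=0$. Use the coordinates $s=A^2$ and $t=B^2$, and write $(A')^2=X(s)$ and $(B')^2=Y(t)$. Then $A''/A=X'(s)$ and $B''/B=Y'(t)$, so (\ref{compat}) becomes
\[
(s-t)\big(X'(s)+Y'(t)\big)=2\big(X(s)-Y(t)\big).
\]
Applying $\partial_s\partial_t$ shows that $X''$ and $Y''$ equal the same constant. Substituting back, the equation holds if and only if $X$ and $Y$ are the same polynomial of degree at most two. This is (E4).

\medskip
\noindent\textbf{c) Any other angle}

Here $b\ne0$. Use $A$ and $B$ as coordinates, and write $A'/A=f(A)$ and $B'/B=q(B)$. Both functions are nonzero. With subscripts denoting derivatives, dividing (\ref{compat}) by $AB$ and simplifying gives
\begin{equation}\label{fq}
M\,(Aff_A+Bqq_B)=(A^2+B^2)(f^2-2bfq-q^2).
\end{equation}

We first show that $f$ and $q$ are rational. Apart from the terms containing $fq$, each term of (\ref{fq}) is a polynomial of degree at most two in one of the variables. Applying $\partial_A^3\partial_B^3$ therefore gives
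\[
(A^2f)_{AAA}\,q_{BBB}+f_{AAA}\,(B^2q)_{BBB}=0 .
\]
If $q$ is not constant, the pair $(q_{BBB},(B^2q)_{BBB})$ takes a value $(\kappa_1,\kappa_2)\ne(0,0)$. Then $(\kappa_1A^2+\kappa_2)f$ is a polynomial. If $q$ is constant, the coefficient of $B$ in (\ref{fq}) gives $2bA^2ff_A=0$, so $f$ is constant. In either case $f$ is rational, and by the same argument so is $q$.

Thus (\ref{fq}) is an identity of rational functions, and we may put $A=r_iB$ in it. The left side vanishes, so $f(r_iB)/q(B)$ is a root of $z^2-2bz-1$, hence a nonzero constant. It follows that $f(r_1B)/f(r_2B)$ is constant. The finite set of nonzero complex zeros and poles of $f$ is then invariant under multiplication by $r_1/r_2$. As $b\ne0$ implies $|r_1/r_2|\ne1$, this set is empty. Therefore $f=\alpha A^n$ and $q=\beta B^n$ for an integer $n$ and $\alpha\beta\ne0$. With $z=A/B$, equation (\ref{fq}) becomes
\begin{equation}\label{mono}
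n(z^2+2bz-1)(\alpha^2z^{2n}+\beta^2)=(z^2+1)(\alpha^2z^{2n}-2b\alpha\beta z^n-\beta^2).
\end{equation}
The leading terms as $z\to\infty$ force $n\in\{-1,0,1\}$.
\begin{itemize}
\item If $n=1$, the coefficient of $z^3$ gives $\beta=-\alpha$. So $A'=\alpha A^2$ and $B'=-\alpha B^2$, which is (E1).
\item If $n=0$, then $A'=\alpha A$ and $B'=\beta B$, which is (E2).
\item If $n=-1$, the coefficient of $z$ gives $\alpha=\beta$. So $A'=B'=\alpha$, contrary to (B2).
\end{itemize}

\noindent\textbf{d) The converse}

In (E3), $e^{\nu u/a}$ is a sum of two exponentials along the orthogonal vectors $(r,1)$ and $(-1/r,1)$. In the other cases (\ref{compat}) holds for a suitable $b$. By (\ref{mono}), any $b$ works for (E1), and $b=(\mu_1^2-\mu_2^2)/(2\mu_1\mu_2)$ works for (E2). By b), $b=0$ works for (E4).

Near any point where $ABM\ne0$, we can then solve $\phi''=-\omega\phi'$ with $\phi$ analytic and $\phi'>0$. By (\ref{wave}), $\phi(u)$ is additive in the rotated frame. Conditions (B1) and (B2) show that $\omega$ is not identically zero, so $\phi$ is not linear. Finally, $u$ is constant along no direction of the plane. Hence neither of the new ridge functions is constant, and they are not both linear. \hfill$\square$

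\end{document}
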